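# Localization of Optimal Strategies by Rescaling Rows

Claude

*Autonomous unpublished manuscript*

Suppose that each column of a matrix game is interpolated by a concave function of the row index. Benjamin and Goldman showed that the row player then has an optimal strategy using only the one or two rows obtained by rounding a maximin point of the interpolated game. We prove this in a few lines. When that point is not an integer, subtract the value from every payoff and divide each row by its distance from the point; the two neighboring rows then dominate all the others. The proof needs no minimax theorem and no auxiliary piecewise-linear game. It applies to an arbitrary set of columns, provided the payoffs are bounded below.

## 1. INTRODUCTION

Let $A=[a(r,j)]$ be a matrix game in which Player 1, the maximizer, picks a row $r\in I_m=\{0,1,\dots,m\}$, and suppose that every column satisfies

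$$a(r-1,j)+a(r+1,j)\le 2a(r,j)\qquad(0<r<m).\tag{1}$$

In applications the entries often come from formulas $b(r,j)$ which remain meaningful, and concave, for all real $r\in[0,m]$. One can then use calculus to find a point $r_b$ maximizing $\min_j b(r,j)$, and discard all rows except $\lfloor r_b\rfloor$ and $\lceil r_b\rceil$. Shapley [8] treated a two-column hidden-target model in this way. Benjamin and Goldman [1, Theorem 2B] proved that the surviving rows always carry an optimal strategy for Player 1. That theorem is our subject.

The proof in [1] has two stages. One applies a minimax theorem to the piecewise-linear interpolation of $A$, and converts a saddle point of that game into a solution of $A$ (their Theorem 2L). The other compares the maximin points of the two interpolations, through a three-case analysis at each end of an interval. Howard [4] gave a geometrical alternative to the first stage. Later work on two-point strategies in finite games with concave payoffs includes Radzik [6] and Połowczuk [5], and is surveyed by Radzik and Więcek [7]. (We have not seen the full texts of [4–7]; our account of the scope of [4] follows [1].)

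The proof below dispenses with both stages. It takes any optimal strategy and, by a single inequality, transfers its weight directly to the two desired rows. Even the fact that *some* consecutive pair of rows suffices is obtained as a consequence, instead of being established first.

The ingredients are classical. Replacing a mixed strategy by its mean is the basic device of the theory of convex games, due to Bohnenblust, Karlin, and Shapley [2]. It is folklore that the rows of a game of value zero can be multiplied by positive constants without changing the supports of optimal strategies. Our contribution is the observation that one such scaling turns localization into ordinary dominance.

Section 2 gives the proof and recovers the other theorems of [1]. Section 3 displays the scaling in Shapley's model, and the appendix treats infinitely many columns.

## 2. ANALYSIS

Let $A$ have columns $j\in\{1,\dots,n\}$. For each $j$, let $b(\cdot,j)$ be a real concave function on $[0,m]$ which agrees with $a(\cdot,j)$ on $I_m$. Let $r_b$ be any maximizer over $[0,m]$ of

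$$B(r)=\min_j b(r,j).$$

A maximizer exists if the interpolators are continuous, as they are in [1]. Under (1), one admissible choice of $b$ is the piecewise-linear interpolator $\lambda$.

For mixed strategies $p$ and $y$ of the two players, write $a(p,j)=\sum_r p_r\,a(r,j)$ and $a(r,y)=\sum_j y_j\,a(r,j)$, and define $b(r,y)$ likewise. The value of $A$ is

$$v=\max_p\min_j a(p,j),$$

the maximum being attained by compactness. A strategy $p$ is optimal if $a(p,j)\ge v$ for all $j$, and $y$ is optimal if $a(r,y)\le v$ for all $r\in I_m$.

Let $G_b$ denote the game with payoff $b(r,y)$, where $r\in[0,m]$. (In [1] this interval is rescaled to $[0,1]$.) The first coordinate of any saddle point of $G_b$ maximizes $B$, so it can serve as $r_b$.

Our first statement is the main theorem of [1], Theorem 2B. The second combines Theorems 1 and 2L of [1]. It is included for completeness and plays no part in proving the first.

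**THEOREM 1:** Player 1 has an optimal strategy in $A$ which uses no rows other than $\lfloor r_b\rfloor$ and $\lceil r_b\rceil$.

**THEOREM 2:** Let $(r_b,y_b)$ be a saddle point of $G_b$, and suppose that $r_b$ is an integer or that $b=\lambda$. Let $q$ be the distribution on $\{\lfloor r_b\rfloor,\lceil r_b\rceil\}$ with mean $r_b$. Then $q$ and $y_b$ are optimal in $A$, and the values of $A$ and $G_b$ agree.

**PROOF (of Theorem 1):** Subtracting a constant from $a$ and $b$, we may assume $v=0$. Let $p$ be optimal, with mean $\mu=\sum_r p_r r$. Concavity gives $b(\mu,j)\ge a(p,j)\ge0$ for all $j$. Hence $B(r_b)\ge B(\mu)\ge0$, that is,

$$b(r_b,j)\ge0\qquad\text{for all }j.\tag{2}$$

If $r_b$ is an integer, this says that row $r_b$ is optimal.

Otherwise, for each row $r$, let $r'$ be whichever of $\lfloor r_b\rfloor$ and $\lceil r_b\rceil$ lies on the same side of $r_b$ as $r$. Then $r'=t_r r+(1-t_r)r_b$ with $0<t_r\le1$. By concavity and (2),

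$$a(r',j)\ \ge\ t_r\,a(r,j)+(1-t_r)\,b(r_b,j)\ \ge\ t_r\,a(r,j).\tag{3}$$

Therefore

$$\sum_r\frac{p_r}{t_r}\,a(r',j)\ \ge\ a(p,j)\ \ge\ 0\qquad\text{for all }j.$$

So it is optimal to draw $r$ with probability proportional to $p_r/t_r$ and then play $r'$. ■

Since $t_r=|r'-r_b|/|r-r_b|$, inequality (3) reads, in terms of the original payoffs,

$$\frac{a(r',j)-v}{|r'-r_b|}\ \ge\ \frac{a(r,j)-v}{|r-r_b|}.\tag{4}$$

This is the (weak) dominance announced earlier. Note also that the maximality of $r_b$ served only to give (2). Thus any $s\in[0,m]$ with $B(s)\ge v$ can replace $r_b$ in Theorem 1.

Taking $b=\lambda$ yields the corollary of [1].

**COROLLARY 1:** If the columns of $A$ satisfy (1), then some optimal strategy for Player 1 is carried by one row or by two consecutive rows.

Inequality (3) also tells us about Player 2, on whom Theorem 1 is silent.

**COROLLARY 2:** If $r_b$ is not an integer, then every optimal strategy of either player in the subgame on rows $\lfloor r_b\rfloor$ and $\lceil r_b\rceil$ is optimal in $A$.

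**PROOF:** Again take $v=0$. By Theorem 1 the subgame also has value 0, which settles the claim for Player 1. If $y$ is optimal for Player 2 in the subgame, then averaging (3) with weights $y_j$ gives $t_r\,a(r,y)\le a(r',y)\le0$ for every row $r$. ■

The restriction on $r_b$ is needed. If $m=2$, $b(r,1)=r$, and $b(r,2)=2-r$, then $r_b=1$. Every $y$ is optimal against row 1 alone, but only $(\tfrac12,\tfrac12)$ is optimal in $A$.

There remains Theorem 2, for which we use the same direct verification as [1].

**PROOF (of Theorem 2):** Under either hypothesis, $a(q,j)=b(r_b,j)$ for all $j$. The saddle-point inequalities therefore give

$$a(r,y_b)=b(r,y_b)\ \le\ b(r_b,y_b)\ \le\ b(r_b,j)=a(q,j)$$

for all $r\in I_m$ and all $j$. Thus $(q,y_b)$ solves $A$, with value $b(r_b,y_b)$. ■

## 3. EXAMPLE: RESCALING THE HIDDEN TARGET

In Shapley's model, Player 2 places a bomb in one of two aircraft, the second of which protects the first. Player 1 has $m$ fighters and plans to send the first $r$ of them against the protector. An attack succeeds with probability $\gamma$ against a protected aircraft and $\beta$ against an unprotected one. The payoff is the probability of destroying the bomb carrier.

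For $m=3$, $\beta=\tfrac12$, and $\gamma=\tfrac14$, formulas (7) and (8) of [1] give the concave functions

$$64\,b(r,1)=64-8r-27(2/3)^r,\qquad 64\,b(r,2)=72-54(2/3)^r.$$

They cross where $27(2/3)^r=8+8r$, at a point of $(1,2)$. The first decreases on $[1,3]$ and the second increases on $[0,3]$, so the crossing point is $r_b\approx1.1324$.

In the subgame on rows 1 and 2, both players have optimal weights $(\tfrac67,\tfrac17)$ and the value is $\tfrac{33}{56}$. By Corollary 2 this solves the whole game. The table shows the mechanism, with its last column rounded to one decimal.

| $r$ | $64\,a(r,\cdot)$ | $448\,(a(r,\cdot)-v)$ | Divided by $\lvert r-r_b\rvert$ |
|---|---|---|---|
| 0 | $(37,\ 18)$ | $(-5,\ -138)$ | $(-4.4,\ -121.9)$ |
| 1 | $(38,\ 36)$ | $(2,\ -12)$ | $(15.1,\ -90.6)$ |
| 2 | $(36,\ 48)$ | $(-12,\ 72)$ | $(-13.8,\ 83.0)$ |
| 3 | $(32,\ 56)$ | $(-40,\ 128)$ | $(-21.4,\ 68.5)$ |

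In the original matrix, row 3 is the unique best reply to column 2, so no mixture of the other rows dominates it. After the scaling, row 2 dominates row 3 and row 1 dominates row 0, as (4) requires.

## APPENDIX: GENERAL STRATEGY SETS FOR PLAYER 2

Benjamin and Goldman extend their results to games in which Player 2 chooses from a compact convex set (with payoffs continuous and convex in that choice), or randomizes over a compact metric space (with continuous payoffs). Section 2 covers these extensions together.

Let $Y$ be any nonempty set, and let $a\colon I_m\times Y\to\mathbf R$ be bounded below. For each $y\in Y$, let $b(\cdot,y)$ be a real concave function on $[0,m]$ interpolating $a(\cdot,y)$. Put

$$B(r)=\inf_{y\in Y}b(r,y),\qquad v=\max_p\ \inf_{y\in Y}a(p,y).$$

The maximum defining $v$ is finite and attained, because an infimum of continuous functions is upper semicontinuous. Assume that $B$ has a maximizer $r_b$. For the same reason, this holds whenever each $b(\cdot,y)$ is continuous, and in particular when $b=\lambda$. As before, call a strategy of either player optimal if it guarantees $v$.

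Both theorems and both corollaries now hold with the same proofs. One reads $y\in Y$ for $j$ throughout, and in Corollary 2 no averaging is needed.

If Player 2 may randomize, replace $Y$ by any set of probability measures on $Y$ which contains the point masses and under which every $b(r,\cdot)$ is integrable. Integration preserves the lower bound, concavity, interpolation, and linearity between consecutive integers. It changes neither $B$ nor $v$. So this case is included in the preceding one.

In the settings of [1], the payoffs are bounded by compactness and continuity, and our hypotheses hold. There $v$ is also the value in the usual two-sided sense, by Fan's theorem [3]: a real function on a product of two nonempty compact convex subsets of Hausdorff linear topological spaces has a saddle point if it is separately continuous, concave in the first variable, and convex in the second. (For compact metric $Y$, the second set consists of the Borel probability measures with the weak topology.) That theorem supplies an optimal strategy for Player 2. The localization of Player 1's maximin strategy does not depend on it.

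## REFERENCES

[1] Benjamin, A.T., and Goldman, A.J., "Localization of Optimal Strategies in Certain Games," *Naval Research Logistics*, **41**, 669–676 (1994).

[2] Bohnenblust, H.F., Karlin, S., and Shapley, L.S., "Games with Continuous, Convex Pay-off," in *Contributions to the Theory of Games I*, Annals of Mathematics Studies 24, Princeton University Press, Princeton, NJ, 1950, pp. 181–192.

[3] Fan, K., "Minimax Theorems," *Proceedings of the National Academy of Sciences*, **39**, 42–47 (1953).

[4] Howard, J.V., "A Geometrical Method of Solving Certain Games," *Naval Research Logistics*, **41** (1994). Earlier version: Working Paper LSEOR 92.3, London School of Economics, 1992.

[5] Połowczuk, W., "On Two-Point Nash Equilibria in Bimatrix Games with Convexity Properties," *Applicationes Mathematicae*, **33**, 71–84 (2006).

[6] Radzik, T., "Characterization of Optimal Strategies in Matrix Games with Convexity Properties," *International Journal of Game Theory*, **29** (2000).

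[7] Radzik, T., and Więcek, P., "Simple Equilibria in Finite Games with Convexity Properties," *Applicationes Mathematicae*, **42**, 83–109 (2015).

[8] Shapley, L.S., "A Hidden-Target Model," RAND Corporation Report No. RM-101, 1949.
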